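# Separating the Forward and Backward Encodings for Learning DFAs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This report compares two ways of asking a solver whether some deterministic finite automaton (DFA) with $n$ states fits a set of labelled strings. The *forward* encoding of Heule and Verwer [2] records which state each prefix reaches. The *backward* encoding, introduced by Wu [1], records which states accept each suffix. The two evaluate the same matrix product from opposite ends. We ask whether the direction changes how hard it is to prove that no such DFA exists.

It does, and the gap can be exponential. Take the binary strings whose $m$th letter from the end is 1, and label all strings shorter than $2m$. Cutting planes refutes the forward encoding with $n=2^m-1$ states in polynomially many steps, but needs $2^{n^{\Omega(1)}}$ steps for the backward one. For resolution over a fixed alphabet, we show that *every* unsatisfiable instance of either encoding needs $2^{n^{\Omega(1)}}$ steps. The gap there can be superpolynomial but is at most quasi-polynomial. All of these bounds are unconditional.

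### 1.1 Motivation

To learn a minimal DFA with a solver, one tries $n=1,2,\ldots$ until the encoding becomes satisfiable. Every call except the last is therefore a refutation.

Wu uses this procedure to learn from confidence oracles, labelling all strings up to some length. That work treats the choice of direction as essentially arbitrary, and reports that the backward encoding runs somewhat faster. It also observes exponential running times on languages that count ones modulo $n$, and raises the possibility that these languages are unusually difficult. Experiments cannot tell us whether such behavior comes from the solver, the language or the encoding. Bounds on the length of refutations can.

### 1.2 Notation

A *sample* $C=(C_+,C_-)$ is a pair of disjoint finite subsets of $\Sigma^*$, and $k$ is the length of its longest string. The sample is *complete* if $C_+\cup C_-=\Sigma^{\le k}$. States are numbered by $[n]$, and state 1 is initial. Except in Proposition 6, the alphabet is fixed and constants may depend on it.

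Write $\mathrm{ONE}(z)$ for the clauses $\bigvee_i z[i]$ and $\neg z[i]\vee\neg z[j]$, $i<j$. Both encodings have transition variables $A_\sigma[i,j]$ and contain $\mathrm{ONE}(A_\sigma[i,\cdot])$ for every row.

The formula $\mathrm{Fwd}_n(C)$ has an accepting vector $f$ and a vector $\alpha_u$ for each prefix $u$ of a sample string. It contains $\alpha_\epsilon[1]$, every $\mathrm{ONE}(\alpha_u)$, and

- **(F1)** $\alpha_u[i]\wedge A_\sigma[i,j]\to\alpha_{u\sigma}[j]$,
- **(F2)** $\alpha_u[i]\wedge\alpha_{u\sigma}[j]\to A_\sigma[i,j]$,
- **(F3)** $\alpha_x[i]\to f[i]$ for $x\in C_+$, and $\alpha_x[i]\to\neg f[i]$ for $x\in C_-$.

The formula $\mathrm{Bwd}_n(C)$ has a vector $\beta_v$ for each suffix $v$ of a sample string. It contains

- **(B1)** $A_\sigma[i,j]\to(\beta_{\sigma v}[i]\leftrightarrow\beta_v[j])$, written as two clauses,
- **(B2)** $\beta_x[1]$ for $x\in C_+$, and $\neg\beta_x[1]$ for $x\in C_-$.

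These are the clausal forms of the equations $\alpha_{u\sigma}^\top=\alpha_u^\top A_\sigma$ and $\beta_{\sigma v}=A_\sigma\beta_v$ of [1]. A state $i$ is *sound* under an assignment if all constraints (B1) with this $i$ hold.

### 1.3 Problem Statement

For an unsatisfiable formula $F$, let $\mathrm{Res}(F)$ and $\mathrm{CP}(F)$ be the least numbers of lines in a resolution refutation and in a cutting planes refutation. We always assume that no $n$-state DFA fits $C$. Our question is:

> Are the refutation lengths of $\mathrm{Fwd}_n(C)$ and $\mathrm{Bwd}_n(C)$ polynomially related, at least when $C$ is complete?

The answers are summarized below, omitting factors polynomial in $k$.

| Setting | Forward | Backward |
|---|---|---|
| Cutting planes, complete samples | always $\mathrm{poly}(n)$ | sometimes $2^{\Omega(n^{1/10}/\log^2 n)}$ |
| Resolution, all samples | always $2^{\Omega(n^{1/3})}$ | always $2^{\Omega(n)}$ |
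| Resolution, complete samples | always $2^{O(n)}$, sometimes $2^{O(\sqrt{n\log n})}$ | always $2^{\Theta(n)}$ |
| Resolution, a family with $n=3$ and $O(N)$ letters | $2^{\Omega(N)}$ | $O(N^2)$ |

### 1.4 Interpretation as solver running time

A run of a clause-learning SAT solver yields a resolution refutation [3]. Our cutting planes lower bound holds even for *semantic* refutations. In these, a line is any linear inequality that is an axiom or follows over $\{0,1\}$ from two earlier lines. This covers, with polynomial overhead, branch-and-cut with variable branching and Chvátal–Gomory cuts. To see this, relax each inequality at a node by a large multiple of the number of violated branching decisions, and then combine the conclusions of sibling nodes.

The $\eta$-distance problem of [1] replaces (B2) by a bound on the confidence-weighted error, which is a consequence of (B2). Both of our backward lower bounds allow all consequences of (B2) as axioms. They therefore hold for any confidences and any $\eta\ge0$ that leave the instance infeasible.

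### 1.5 Related Work

Finding a minimal consistent DFA is NP-hard [4], but this says nothing about any particular sample. Encodings of the problem have been compared by size and by experiment [1, 2, 5]. We know of no earlier bounds on their refutation length.

The closest results concern the pigeonhole principle with $n$ holes. With $n+1$ pigeons, it has resolution length $2^{\Theta(n)}$ [6, 8] and polynomial cutting planes length [7]. With $2^{c\sqrt{n\log n}}$ pigeons, for a suitable constant $c$, Buss and Pitassi [8] give a resolution refutation of length $2^{O(\sqrt{n\log n})}$. Raz [9] proved an exponential lower bound for any number of pigeons, with consequences for proving circuit lower bounds in resolution. Razborov [10] obtained $2^{\Omega(n^{1/3})}$ even when each pigeon occupies exactly one hole. Our forward lower bound uses his pseudo-width method, with a closure operation in the spirit of [11]. The additional work lies in handling the transition variables, which tie the pigeons together.

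Hrubeš and Pudlák [12] showed that cutting planes is sensitive to encoding: the pigeonhole principle becomes hard when holes are named in binary. Our separation uses Pudlák's interpolation and approximation method [13], lifting with pointers [14], and the sunflower analysis of lifting [15, 16]. The usual lifting theorem gives each pointer a private array, which in our construction would cost more states than are available. We therefore prove a version in which the expensive pointers share one array.

## 2 Cutting Planes

Call prefixes $u,u'$ *dissimilar* if, for some $v$, the strings $uv$ and $u'v$ lie in the sample with opposite labels. Kaneps and Freivalds [17] proved that, for a complete sample, the least size of a consistent DFA equals the largest number of pairwise dissimilar strings. The forward encoding can use this directly.

**Lemma 1.** *Let $U$ be a set of pairwise dissimilar prefixes. From $\mathrm{Fwd}_n(C)$, resolution derives the pigeonhole formula with pigeons $U$ and holes $[n]$ in $O(|U|^2n^2(k+1))$ steps.*

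*Proof.* We need $\neg\alpha_u[i]\vee\neg\alpha_{u'}[i]$ for every $i$, and we induct on the separating string $v$. If $v$ is empty, resolve two clauses (F3). If $v$ begins with $\sigma$, we already have $\neg\alpha_{u\sigma}[j]\vee\neg\alpha_{u'\sigma}[j]$ for each $j$. Two uses of (F1) give $\neg\alpha_u[i]\vee\neg\alpha_{u'}[i]\vee\neg A_\sigma[i,j]$. Resolve these clauses against $\bigvee_jA_\sigma[i,j]$. ∎

**Proposition 1.** *For every complete sample, $\mathrm{CP}(\mathrm{Fwd}_n(C))\le\mathrm{poly}(n,k)$ and $\mathrm{Res}(\mathrm{Fwd}_n(C))\le(k+1)2^{O(n)}$.*

*Proof.* By [17], there are $n+1$ pairwise dissimilar strings. Apply Lemma 1 and refute the pigeonhole formula [7, 8]. Cutting planes simulates the resolution steps with polynomial overhead [7]. ∎

Let $C_m$ be the complete sample on $\{0,1\}^{\le2m-1}$ in which a string is positive exactly when it has length at least $m$ and its $m$th letter from the end is 1. Two strings of length $m$ that differ in position $j$ are separated by $0^{j-1}$. Hence $2^m$ states are necessary.

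**Proposition 2.** *There is a constant $c_0$ such that, for large $m$ and $c_02^m/m\le n<2^m$, every semantic cutting planes refutation of $\mathrm{Bwd}_n(C_m)$ has length*
$$2^{\Omega(n^{1/10}/\log^2n)}.$$
*This holds even if we admit as an axiom every inequality implied by the $\mathrm{ONE}$ constraints, (B2), and the soundness of a single state.*

*Proof.* See Appendix A. ∎

For $n=2^m-1$, the sample has $O(n^2)$ strings and both encodings have polynomial size. The last sentence of the proposition makes the bound independent of how each row of $\beta_{\sigma v}=A_\sigma\beta_v$ is linearized in these variables.

The idea is to split the backward variables between two players. Each player controls part of what a state remembers, and they take turns choosing transitions. Neither knows which state a string reaches, so neither can point out two strings that collide. The forward variables record exactly this missing information.

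## 3 Resolution

### 3.1 Fixed alphabets

For resolution, no special sample is needed to obtain a lower bound.

**Proposition 3.** *For every sample, $\mathrm{Res}(\mathrm{Bwd}_n(C))\ge2^{\Omega(n)}$. For every complete sample, $\mathrm{Res}(\mathrm{Bwd}_n(C))\le8^n\,\mathrm{poly}(n,k)$.*

*Proof.* See Appendix B. ∎

So the counting languages of [1] are not exceptional for the exact backward encoding. On complete samples, all languages are equally hard for it, up to the constant in the exponent and a factor polynomial in $k$.

**Proposition 4.** *For every sample, $\mathrm{Res}(\mathrm{Fwd}_n(C))\ge2^{\Omega(n^{1/3})}$. If the sample has $N$ prefixes, then also $\mathrm{Res}(\mathrm{Fwd}_n(C))\ge2^{\Omega(n/\log^2N)}$.*

*Proof.* See Appendix C. ∎

By Lemma 1, improving the exponent $1/3$ would improve the bound of [10].

**Proposition 5.** *If either encoding has a resolution refutation of length $S$, the other has one of length $(k+1)2^{O(\log^4S)}$. On the other hand, for a suitable $m=\Theta(\sqrt{n\log n})$,*
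$$\mathrm{Res}(\mathrm{Fwd}_n(C_m))\le2^{O(m)},\qquad\mathrm{Res}(\mathrm{Bwd}_n(C_m))\ge2^{\Omega(m^2/\log m)}.$$

*Proof.* Either formula can be refuted by branching over all $2^{O(n\log n)}$ DFAs and following one misclassified string in each. Propositions 3 and 4 give $n=O(\log^3S)$, which proves the first claim. For the second, apply Lemma 1 to $U=\{0,1\}^m$, use the Buss–Pitassi refutation, and compare with Proposition 3. ∎

### 3.2 Growing alphabets

When the alphabet may grow, the backward encoding can be exponentially better.

**Proposition 6.** *There are samples of total length $O(N^2)$ over $O(N)$ letters with $\mathrm{Res}(\mathrm{Bwd}_3(C))=O(N^2)$ and $\mathrm{Res}(\mathrm{Fwd}_3(C))=2^{\Omega(N)}$.*

*Proof.* See Appendix D. ∎

## 4 Conclusion

The direction of the encoding matters. On complete samples over a fixed alphabet, the forward encoding is never more than polynomially worse in either proof system. It can be superpolynomially better for resolution and exponentially better for cutting planes. Over growing alphabets, neither direction dominates in resolution.

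These results concern the encodings as written. They do not cover symmetry-breaking constraints [2, 5] or extra variables, such as variables for the products $A_\sigma[i,j]\beta_v[j]$. Propositions 3 and 4 show that, over a fixed alphabet, resolution needs some such addition on every instance if it is to take polynomially many steps in $n$. We do not know whether the backward encoding is also hard for cutting planes on every sample over a fixed alphabet.

## A Proof of Proposition 2

Let $m$ be large, and put
$$t=\lfloor m/10\rfloor,\qquad K=2^t,\qquad w=\lfloor K/m^2\rfloor,\qquad M=2wK^2.$$
Throughout, $a\in\{0,1\}^{2t}$, $b\in\{0,1\}^t$ and $h\in[2w]$. Think of the pairs $(a,b)$ as pigeons and of the $M$ pairs $(a,h)$ as *holes*.

We use three kinds of *registers*. The registers $p_{ah}$ and $s_{abh}$ take values in $\{0,1\}^t$, and the registers $q_{ab}$ take values in $[2w]$. A partial valuation $z$ of the registers is *consistent* if some map $P$ from holes to $\{0,1\}^t$ satisfies
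$$z(p_{ah})=P(a,h),\qquad z(s_{abh})=P(a,h),\qquad P(a,z(q_{ab}))=b$$
wherever $z$ is defined. Each assigned register *touches* the one hole that appears in its equation.

**Lemma 2.** *Restrictions of consistent valuations are consistent. A consistent valuation of fewer than $2w$ registers extends consistently to any further register. If $(a,h)$ is untouched, then every value of $p_{ah}$ gives a consistent extension.*

*Proof.* The first claim is immediate. A new $p$- or $s$-register can take its value from $P$. We may change $P$ freely at untouched holes, which proves the last claim. For a new $q_{ab}$, choose an untouched hole $(a,h)$, and set $z(q_{ab})=h$ and $P(a,h)=b$. ∎

Give each $q$- and $s$-register a private array of $M$ *cells*, indexed by $[M]$. Let all the $p$-registers share one further array of $M$ cells.

Alice's input $X$ points each register at a cell of its array, with distinct registers pointing at distinct cells. In particular, every shared cell is used. Bob's input $Y$ writes a value of the appropriate type in every cell. We write $Y(q_{ab},c)$ for the value in cell $c$ of the array of $q_{ab}$, and similarly for $s_{abh}$. Probabilities refer to uniform inputs.

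A *term* $\pi$ is a set of at most $2w$ register–cell pairs contained in some $X$. We say that $Y$ *accepts* $\pi$ if the valuation $Y\circ\pi$ is consistent. By Lemma 2, acceptance passes to subsets, and
$$\Pr[Y\text{ accepts }\pi]\ge K^{-|\pi|}.\tag{1}$$

**Lemma 3.** *If $n\ge c_02^m/m$, each variable of $\mathrm{Bwd}_n(C_m)$ can be set to a Boolean function of $X$ alone or of $Y$ alone, with the following properties.*

1. *The $\mathrm{ONE}$ constraints and (B2) always hold.*
2. *For every state $i$ and every $X$, there is a term $\pi\subseteq X$ with $|\pi|\le3$ such that $i$ is sound whenever $Y$ accepts $\pi$.*

*Proof.* We build a routing network and then turn it into an automaton.

*The network.* Consider tuples $(a,b,c,h,r,e)$ with $c,r\in[M]$ and $e\in\{0,1\}$. For $0\le l\le4$, the nodes of layer $l$ are the initial segments of these tuples with $l+2$ coordinates.

A node is *active* if $c=X(q_{ab})$ and $r=X(s_{abh})$. It is *selected* if $h=Y(q_{ab},c)$. Conditions on absent coordinates are ignored. Each node has two tags.

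- Alice's tag is $a$ if the node is active, and $\bot$ otherwise.
- In layers 0–3, Bob's tag is $b$ if the node is selected, and $0^t$ otherwise.
- In layer 4, Bob's tag is $0^t$ if $e=0$. If $e=1$, it is $b$ for a selected node and $Y(s_{abh},r)$ otherwise.

The successor of a node in layer 0, 1, 2 or 3 is obtained by appending, respectively,
$$c=X(q_{ab}),\qquad h=Y(q_{ab},c),\qquad r=X(s_{abh}),\qquad e=\mathbf 1\{\text{selected}\}.$$
Each of these four steps preserves both tags.

There are three kinds of *terminals*.

- Each layer-4 node has a *discard* terminal, tagged with $\bot$ and Bob's tag of that node.
- Each $a$ has a *default* terminal, tagged $(a,0^t)$.
- Each shared cell $\omega$ is a terminal. It is tagged $(a,Y(\omega))$, where $\omega=X(p_{ah})$.

An inactive layer-4 node goes to its discard terminal. An active one goes to the default terminal of $a$ if $e=0$, and to the cell $X(p_{ah})$ if $e=1$. Terminals are their own successors.

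Only the step into a shared cell can change a tag, and then only Bob's. Suppose $Y$ accepts the restriction of $X$ to $\{q_{ab},s_{abh},p_{ah}\}$, with witness $P$. Then Bob's tag equals $P(a,h)$ at both ends of this step, whether or not the node is selected.

*The automaton.* Each state $i$ has a fixed *depth* $d\le2m$ and a binary *memory* $u$, with either $|u|=d\le m$ or $|u|=m$. Set $\beta_v[i]=1$ exactly when
$$m\le d+|v|<2m\quad\text{and letter number }d+|v|-m+1\text{ of }uv\text{ is }1.$$
A $\sigma$-transition from $i$ satisfies (B1) if its target has depth $d+1$ and has memory $u\sigma$ (when $|u|<m$) or $u$ (when $|u|=m$). States of depth $2m$ have all $\beta_v[i]=0$. We let them loop to themselves, so they are sound.

Each string $u$ with $|u|<3t$ is a state, with depth $|u|$ and memory $u$. The empty string is state 1, which gives (B2).

The other states are triples $(\nu,d,g)$. Here either $\nu$ is a node of layer $l$ and $d=3t+l$, or $\nu$ is a terminal and $3t+5\le d\le2m$. The string $g$ ranges over $\{0,1\}^{\min(d,m)-3t}$, except that it is omitted for discard terminals. The memory is $a'b'g$ if $\nu$ has tags $(a',b')$ with $a'\neq\bot$. It is $0^{2t}b'0^{m-3t}$ if $\nu$ has tags $(\bot,b')$.

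A string state $u$ goes to $u\sigma$, where a string $ab$ of length $3t$ is identified with $((a,b),3t,\epsilon)$. A triple with $d<2m$ replaces $\nu$ by its successor, appends $\sigma$ to $g$ if $d<m$, and increments $d$. Such a transition satisfies (B1) whenever the tags are preserved. This proves property 2.

Each transition row is determined by one player, fixed in advance. Each $\beta_v[i]$ is constant or reads a fixed position of $uv$. It depends only on $Y$ if that position lies in Bob's tag, and only on $X$ otherwise.

It remains to count states. There are $O(K^3M^2w)=O(2^m/m^6)$ string states, nodes and discard terminals, and each accounts for $O(m)$ states. The other terminals account for at most
$$(M+K^2)\cdot2m\cdot2^{m-3t}=O(2^m/m)$$
states. We reach exactly $n$ by adding states of depth $2m$. ∎

A family $\mathcal F$ of at least two sets, with common intersection $\pi_0$, is a *$(\rho,\varepsilon)$-robust sunflower* with *core* $\pi_0$ if the following holds. When $W$ contains each element independently with probability $\rho$, some member of $\mathcal F$ lies in $W\cup\pi_0$ with probability at least $1-\varepsilon$.

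We use the robust sunflower lemma [18, 19, 20]. There is an absolute constant $c_1$ such that, for $\rho,\varepsilon\in(0,1/2]$ and $j\ge1$, every family of more than $(c_1\rho^{-1}\log(j/\varepsilon))^j$ sets of size $j$ contains a $(\rho,\varepsilon)$-robust sunflower.

Different terms may point different registers at the same shared cell. The next lemma shows that this is harmless.

**Lemma 4.** *Let $\rho=1/(2wK)$. If a family $\mathcal F$ of terms is a $(\rho,\varepsilon)$-robust sunflower with core $\pi_0$, then*
$$\Pr[Y\text{ accepts }\pi_0\text{ but no member of }\mathcal F]\le\varepsilon.$$

*Proof.* Reveal $Y$ on the cells of $\pi_0$, and suppose $\pi_0$ is accepted. No other pair in a member of $\mathcal F$ uses these cells. Reveal the remaining cells $\omega_1,\omega_2,\ldots$ in order, starting with the shared array. Call a member of $\mathcal F$ *alive* while the revealed part of its valuation is consistent.

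Let $W$ be an independent $\rho$-random set of pairs. Let $E_j$ be the event that, after $j$ steps, some alive term has all its unrevealed pairs in $W$. Then $\Pr[E_0]\ge1-\varepsilon$, and the last of these events says that $Y$ accepts a member of $\mathcal F$. It suffices to show $\Pr[E_j]\ge\Pr[E_{j-1}]$.

Condition on the first $j-1$ values and on the part of $W$ at cells after $\omega_j$. Let $\mathcal G$ consist of the terms that are alive after $j-1$ steps and whose pairs at cells after $\omega_j$ lie in $W$. If $\mathcal G$ is empty, then $E_{j-1}$ fails. If some member of $\mathcal G$ stays alive for every value of $Y(\omega_j)$, then $E_j$ holds.

Otherwise every member of $\mathcal G$ points a register at $\omega_j$. We claim that at most $2w$ registers occur in this way. This is clear for a private cell. For a shared cell, let the register be $p_{ah}$. The term's revealed registers outside the core are $p$-registers of other holes. By the last part of Lemma 2, the hole $(a,h)$ must therefore be touched by the core, and at most $2w$ holes are.

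Thus $E_{j-1}$ has conditional probability at most $2w\rho=1/K$. By Lemma 2, any given member of $\mathcal G$ stays alive with probability at least $1/K$. So $E_j$ has conditional probability at least $1/K$. ∎

*Proof of Proposition 2.* Suppose a refutation has $S\le2^w$ lines. Under the substitution of Lemma 3, line $\ell$ takes the form $\psi_\ell(Y)\ge\phi_\ell(X)$. There are $O(K^7)\le2^m$ register–cell pairs. Put
$$\varepsilon_j=\tfrac14(2K)^{-w}\,2^{-(m+1)j}.$$

*Discarding some of Bob's inputs.* Let $G_0$ be the set of all $Y$. Given $G_{\ell-1}$ and a term $\pi$, let $\theta_\ell(\pi)$ be the least real $\theta$ such that
$$\Pr[Y\in G_{\ell-1},\ Y\text{ accepts }\pi,\ \psi_\ell(Y)\le\theta]>\varepsilon_{|\pi|},\tag{2}$$
or $+\infty$ if there is none. Obtain $G_\ell$ from $G_{\ell-1}$ by deleting every $Y$ that accepts some $\pi$ with $\psi_\ell(Y)<\theta_\ell(\pi)$. Each term deletes probability at most $\varepsilon_{|\pi|}$, and these amounts sum to at most $2\varepsilon_0$. Hence
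$$\Pr[Y\notin G_S]\le2S\varepsilon_0\le K^{-w}/2.\tag{3}$$

*Counting critical terms.* Call $\pi$ *critical* for line $\ell$ if $\theta_\ell(\pi')<\theta_\ell(\pi)$ for all $\pi'\subsetneq\pi$. We claim that each line has at most $(M/8)^j$ critical terms of size $j\ge1$.

Take $\varepsilon=\varepsilon_{2w}/2$. Then
$$c_1\rho^{-1}\log(2w/\varepsilon)=O(w^2Km)=O(M/m),$$
which is at most $M/8$ for large $m$. If the claim fails, the critical terms of size $j$ contain a $(\rho,\varepsilon)$-robust sunflower $\mathcal F$. Let its core be $\pi_0$, of size $j_0<j$.

The number $\theta=\theta_\ell(\pi_0)$ is less than $\theta_\ell(\pi)$ for every $\pi\in\mathcal F$. So $\theta$ is finite, and at this $\theta$ the inequality (2) holds for $\pi_0$ and fails for every member of $\mathcal F$. Lemma 4 and the bound $|\mathcal F|\le2^{m(j-j_0)}$ give
$$\varepsilon_{j_0}<\varepsilon+2^{m(j-j_0)}\varepsilon_j\le\varepsilon_{j_0},$$
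a contradiction. This proves the claim.

A term of size $j$ lies in a random $X$ with probability at most $(M-2w)^{-j}\le(2/M)^j$. Since $2^w\sum_{j>w}4^{-j}<1$, we can fix an $X$ that contains no critical term of size greater than $w$ for any line.

*Following the refutation.* We show by induction that each line $\ell$ has a term $\pi_\ell\subseteq X$ of size at most $w$ such that the line holds at $(X,Y)$ for every $Y\in G_\ell$ accepting $\pi_\ell$.

For an axiom, let $\pi$ be the term from Lemma 3. For a derived line, let $\pi$ be the union of the terms of its premises. In both cases $|\pi|\le2w$, and the line holds for every $Y\in G_{\ell-1}$ accepting $\pi$. Therefore $\theta_\ell(\pi)\ge\phi_\ell(X)$.

Let $\pi_\ell$ be a minimal subset of $\pi$ satisfying this inequality. It is critical, so it has size at most $w$. Every $Y\in G_\ell$ accepting it has $\psi_\ell(Y)\ge\theta_\ell(\pi_\ell)\ge\phi_\ell(X)$. This completes the induction.

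The last line is always false, so no $Y\in G_S$ accepts $\pi_S$. This contradicts (1) and (3). Hence $S>2^w$, and $w=\Omega(n^{1/10}/\log^2n)$. ∎

## B Proof of Proposition 3

A *point* is an assignment satisfying all $\mathrm{ONE}$ constraints, and $\delta$ denotes its transition function. A clause *excludes* the transition $(i,\sigma,j)$ if setting the row $A_\sigma[i,\cdot]$ to the $j$th basis vector satisfies the clause. A clause containing a negated transition variable excludes at least $n-1$ transitions of that row.

A clause *mentions* state $i$ if it contains a variable $\beta_v[i]$, or excludes at least $n/8$ transitions of some row of $i$. It *survives* a partial assignment that does not satisfy it. We begin with a random restriction, as in [21].

**Lemma 5.** *Let $n$ be large, and consider a refutation of $\mathrm{Bwd}_n(C)$ of length $S\le2^{cn}$, with $c$ a small constant. The states can be divided into live and dead ones, and the variables $\beta_v[i]$ and $A_\sigma[i,j]$ of every dead $i$ can be fixed, so that:*

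- *at least $n/4$ states are live, including state 1;*
- *dead states satisfy $\mathrm{ONE}$ and are sound in every extension;*
- *every surviving clause of the refutation mentions $O(\log S)$ states.*

*Proof.* Color each $i\ne1$ independently and uniformly with *live*, 0 or 1. Call the coloring *good* if two conditions hold. First, each color is used at least $n/4$ times. Second, whenever a clause of the refutation excludes at least $n/8$ transitions of a row, each of the colors 0 and 1 occurs on at least $n/48$ of their targets. By Hoeffding's inequality and a union bound, the coloring is good with probability $1-o(1)$.

For a state $i$ of color $b\in\{0,1\}$, set every $\beta_v[i]$ to $b$. Choose its transitions independently and uniformly among the states of color $b$. These states are then sound.

Fix a clause that mentions $r$ states. For each mentioned $i\ne1$ there is a color with the following property: if $i$ receives it in a good coloring, then the choices for $i$ satisfy the clause with probability at least $1/48$. Given the coloring, these choices are independent. So the probability that the coloring is good and the clause survives is at most $(1-1/144)^{r-1}$. A union bound finishes the proof. ∎

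*Proof of the lower bound.* Suppose $S\le2^{cn}$, and apply Lemma 5. A *position* for a clause $D$ is a point that extends the restriction, satisfies (B2), falsifies $D$, and makes every state mentioned by $D$ sound. The empty clause has a position. No axiom has one, since a clause of (B1) mentions its state $i$. We reach a contradiction by turning a position for a derived clause $D$ into one for a premise.

Let $Z$ be the set of states mentioned by $D$ or by a surviving premise. Each unsound $i\in Z$ is live and is not mentioned by $D$. For each such $i$ and each $\sigma$ in turn, choose a live state $j$ such that:

- $j\notin Z\cup\{1\}$;
- $j$ is not currently a successor of any state in $Z$;
- $D$ does not exclude $(i,\sigma,j)$.

This is possible because $n/4-n/8>1+(|\Sigma|+1)|Z|$ when $c$ is small. Set $\delta(i,\sigma)=j$, and set $\beta_v[j]=\beta_{\sigma v}[i]$ for every suffix $\sigma v$. This repairs the row without disturbing any other row of a state in $Z$. It also preserves (B2) and keeps $D$ false.

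At the end, all of $Z$ is sound. The point falsifies some premise, which must be a surviving one, and it is a position for that premise. ∎

*Proof of the upper bound.* We use the game view of resolution [22]. A prover queries variables, may forget answers, and stops when the remembered answers falsify an axiom. An acyclic strategy with $R$ configurations gives a refutation of length $O(R)$.

By [17], there is a set $U$ of $n+1$ pairwise dissimilar strings. Arrange them as the leaves of a binary tree, as follows. To split a set $W\subseteq U$, take a longest $u\in W$ and a *test* $v$ separating it from another member. Since the sample is complete, $u'v$ is labelled for every $u'\in W$. Split $W$ by this label, and put the larger part first.

The prover processes the leaves in order. For a leaf $u$, (B2) forces the value of $\beta_{uv}[1]$ for each of the at most $n$ tests $v$ above it. The prover walks along $u$. At each letter it queries the current row until it finds a 1, transfers these values to the next state by (B1), and forgets the previous step. It ends at a state $j$ where $\beta_v[j]$ is the label of $uv$ for every test $v$ above $u$.

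The finished leaves are partitioned into subtrees $W_1,W_2,\ldots$ that hang off the path to the current leaf, listed from the top. The prover remembers the set $T_l$ of states found for $W_l$, together with their values on the tests above $W_l$. Passing to the next leaf requires only merging these sets and forgetting values.

Each newly found state differs from every earlier one on some remembered test. There are $n+1$ leaves and only $n$ states, so an axiom must eventually be falsified.

Since larger parts come first, $|T_l|\ge|T_{l+1}|+|T_{l+2}|+\cdots$. The sets $T_l\cup T_{l+1}\cup\cdots$ therefore form a chain in $[n]$ whose sizes at least halve at each step. There are at most $2^n\cdot2^n\cdot2^{n/2}\cdots\le8^n$ such chains. The rest of a configuration takes $\mathrm{poly}(n,k)$ values. ∎

## C Proof of Proposition 4

Fix a refutation of $\mathrm{Fwd}_n(C)$ of length $S$. Let $V$ consist of $\epsilon$ and the prefixes whose variables occur in the refutation. Each axiom involves at most two prefixes, so $|V|\le\min(2S+1,N)$. Put
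$$\tau=\lceil\log_2|V|\rceil+1,\qquad\lambda=\ln(4S).$$
Both bounds follow from $\tau^2\lambda=\Omega(n)$. Suppose instead that $\tau^2\lambda\le cn$ for a sufficiently small constant $c$, and put
$$\Delta=\left\lfloor\frac n{4\tau+8}\right\rfloor,\qquad\gamma=\frac\Delta{2|\Sigma|+2}.$$

We use points, excluded transitions and surviving clauses as in Appendix B. A point now also assigns a state $\alpha(u)$ to each $u\in V$. A state $i$ is *heavy* for a clause if the clause contains $f[i]$, excludes at least $\gamma$ transitions leaving $i$, or excludes at least $\gamma$ transitions entering $i$.

**Lemma 6.** *One can declare some states dead, and fix their accepting bits and outgoing transitions, so that every surviving clause of the refutation has $O(\tau\lambda)$ heavy states. At least $n/2$ states remain live, including state 1.*

*Proof.* Make each $i\ne1$ dead independently with probability $1/2$. Choose the accepting bits and transitions of dead states uniformly. With probability at least $1/2$, at least $n/2$ states are live.

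For a given clause, let $e_i=n$ if it contains $f[i]$. Otherwise let $e_i$ be the largest number of transitions it excludes in a row of $i$. The choices for $i\ne1$ satisfy the clause with probability at least $e_i/(4n)$, independently over $i$. So, with probability at least $3/4$, no clause with $\sum_ie_i\ge n+4n\lambda$ survives.

Fix an outcome in which both events hold. A surviving clause contains $O(\lambda)$ variables $f[i]$ and excludes $O(n\lambda)$ transitions. It therefore has $O(n\lambda/\gamma)=O(\tau\lambda)$ heavy states. ∎

A clause $D$ *allows* the state $j$ for a prefix $u$ if $j$ is live and setting $\alpha(u)=j$ does not satisfy $D$. The next lemma is Razborov's filtering and dimension argument [10], phrased with polynomials.

**Lemma 7.** *There are positive integers $d_u$ and a nonzero real polynomial $P$ in variables $z_u$, for $u\in V\setminus\{\epsilon\}$, with degree less than $d_u$ in $z_u$, such that the following holds. Each clause $D$ of the refutation has a set $T(D)\subseteq V\setminus\{\epsilon\}$ of size $O(\tau\lambda)$ and is of one of two kinds.*

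- ***Fat:*** *substituting any allowed states for the variables $z_u$, $u\in T(D)$, makes $P$ identically zero.*
- ***Thin:*** *$D$ allows more than $d_u+\Delta$ states for every nonempty $u\in V\setminus T(D)$.*

*The empty clause is thin, with $T(D)=\emptyset$.*

*Proof.* Choose independent $r_u\in[\tau]$ with $\Pr[r_u\ge j]=2^{1-j}$ for $j\in[\tau]$, and set $d_u=(2r_u+1)\Delta$. Call $u$ *tight* for $D$ if at most $2\Delta(r_u+1)$ states are allowed. Call it *very tight* if at most $2\Delta r_u$ are allowed. Then
$$\Pr[u\text{ is tight}]\le2\Pr[u\text{ is very tight}]+1/|V|.$$

Let $w=\lceil5\tau\lambda\rceil$. If the expected number of very tight prefixes is at least $2w$, then by Chernoff's bound there are at least $w$ of them, except with probability $e^{-w/4}$. Otherwise the expected number of tight prefixes is at most $5w$, and there are at most $10w$ of them, except with probability $e^{-w/4}$. Since $Se^{-w/4}<1$, we can fix the $r_u$ so that every clause meets one of these two conclusions.

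If $D$ has at least $w$ very tight prefixes, declare it fat and let $T(D)$ consist of $w$ of them. Otherwise let $T(D)$ be the set of tight prefixes, which makes $D$ thin. The empty clause has no tight prefix, since $2\Delta(\tau+1)<n/2$.

The polynomials with the stated degrees form a space of dimension $\prod_ud_u$. A fat clause imposes homogeneous linear conditions on this space. Their number, divided by the dimension, is at most
$$\prod_{u\in T(D)}\frac{2r_u}{2r_u+1}\le e^{-w/(2\tau+1)}<\frac1S.$$
So some nonzero $P$ satisfies the conditions of all fat clauses. ∎

*Proof of Proposition 4.* Call $u,u\sigma\in V$ *neighbors*. A *position* for a clause $D$ consists of a point that extends the restriction and falsifies $D$, together with a set $W\subseteq V$ satisfying the following.

1. $\{\epsilon\}\cup T(D)\subseteq W$ and $\alpha(\epsilon)=1$.
2. The map $\alpha$ sends $W$ injectively into the live states. Whenever $u,u\sigma\in W$, we have $\delta(\alpha(u),\sigma)=\alpha(u\sigma)$. Whenever $u\in W$ is labelled, $f[\alpha(u)]$ is its label.
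3. If $u\in W$ and $\alpha(u)$ is heavy for $D$, then all neighbors of $u$ are in $W$.
4. $P$ remains nonzero after substituting $z_u=\alpha(u)$ for all $u\in W\setminus\{\epsilon\}$.

The empty clause has a position with $W=\{\epsilon\}$. By (1), (2) and (4), no fat clause has a position.

No thin axiom has one either. This is clear for $\mathrm{ONE}$ and $\alpha_\epsilon[1]$. In the other axioms, a prefix with a negated variable is allowed at most one state, so it belongs to $W$. Condition (2) then rules out (F2) and (F3). In (F1) the state $i=\alpha(u)$ is heavy, so $u\sigma\in W$ by (3), and (2) applies again.

It remains to turn a position for a derived clause $D$ into one for a premise. Note that $D$ is thin and survives.

First shrink $W$. Keep only $\epsilon$, the set $T(D)$, the members placed on heavy states, and the neighbors of those members. Conditions (1)–(4) persist. By injectivity, $|W|=O(\tau\lambda)$.

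Let $Z$ be the set of states heavy for $D$ or for a surviving premise. Let $R$ consist of the sets $T(D')$ for the surviving premises $D'$, together with all neighbors of those $u\in W$ with $\alpha(u)\in Z$. Both $Z$ and $R$ have size $O(\tau\lambda)$.

We add the prefixes $u\in R\setminus W$ to $W$ one at a time. Since $u\notin T(D)$, more than $d_u+\Delta$ states $j$ are allowed for $u$. Discard the following choices.

- Discard the values of $z_u$ that would make the current polynomial zero. There are fewer than $d_u$.
- Discard the states in $Z\cup\alpha(W)$. There are $O(\tau\lambda)$, which is less than $\Delta/2$ when $c$ is small.
- For each neighbor $u'\in W$, discard those $j$ for which $D$ excludes the required transition between $\alpha(u')$ and $j$. By (3), the state $\alpha(u')$ is not heavy for $D$. So this removes at most $(|\Sigma|+1)\gamma=\Delta/2$ states in total.

Some $j$ remains. Set $\alpha(u)=j$, redirect the transitions between $u$ and its neighbors in $W$, and set $f[j]$ to the label of $u$ if it has one. The clause $D$ stays false and the restriction is untouched. By injectivity, no earlier requirement of (2) is disturbed. Condition (3) persists because $j\notin Z$.

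When all of $R$ has been added, the point falsifies a surviving premise $D'$, and $T(D')\subseteq W$. Any member of $W$ on a state heavy for $D'$ was present before the additions, so its neighbors lie in $R$. We therefore have a position for $D'$. Repeating this step leads to a position for an axiom, a contradiction. ∎

## D Proof of Proposition 6

Take a simple 3-regular expander on the vertex set $[N]$, with charges $\chi_v\in\{0,1\}$ of odd total. Its Tseitin formula asserts $\bigoplus_{e\ni v}z_e=\chi_v$ at each vertex, and requires resolution length $2^{\Omega(N)}$ [23, 24]. It is well known that variables for partial parities make this formula easy. We arrange for only the backward encoding to have them.

The letters are the edges and two symbols $c,\#$. Let $B$ be the three-state DFA over $\{c,\#\}$ in which only state 1 accepts, $c$ swaps states 1 and 2 and fixes state 3, and $\#$ sends every state to 3. The sample contains:

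1. all strings in $\{c,\#\}^{\le5}$, labelled by $B$;
2. for each edge $e$, the positive strings $ee$ and $ceec$ and the negative strings $\#e$ and $\#ec$;
3. for each vertex $v$, a string listing its three edges, positive exactly when $\chi_v=0$;
4. for $0\le t\le N$, the negative string $\#w_t$, where $w_t$ lists the edges leaving $\{1,\ldots,t\}$ in increasing order under a fixed numbering.

Since $B$ is minimal, item 1 forces a three-state DFA to equal $B$ on $\{c,\#\}$, up to exchanging the names 2 and 3. Item 2 then forces each edge to act as the identity or as $c$. Let the literal $z_e=\neg A_e[1,1]$ record which. Item 3 expresses the Tseitin constraints, so no three-state DFA fits.

*Backward.* Every implication among $O(1)$ variables has a resolution derivation of length $O(1)$. Treat the two namings of the states separately. The facts in the previous paragraph take $O(N)$ steps to derive.

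By induction along the suffixes of each $w_t$, derive
$$\beta_v[2]=\neg\beta_v[1],\qquad\beta_{ev}[1]=\beta_v[1]\oplus z_e.$$
Let $y_{t,j}=\neg\beta_v[1]$, where $v$ is the suffix of $w_t$ consisting of the edges numbered at least $j$. Downward induction on $j$ gives
$$y_{t,j}\oplus y_{t-1,j}=\bigoplus_{e\ni t,\ e\ge j}z_e,$$
and each step involves $O(1)$ variables. Since $w_0$ is empty, we obtain $y_{t,1}=\chi_1\oplus\cdots\oplus\chi_t$ for each $t$ in turn. But $w_N$ is empty too, so $y_{N,1}=0$, a contradiction. The total length is $O(N^2)$.

*Forward.* Fix $f$ and the transitions on $c,\#$ as in $B$. Replace each variable $A_e[i,j]$ by the appropriate constant or literal of $z_e$.

The state reached by any prefix in items 1, 2 and 4 depends on at most one $z_e$. In particular, prefixes beginning with $\#$ reach state 3. For a string $e_1e_2e_3$ in item 3, use $z_{e_1}$, $z_{e_3}\oplus\chi_v$ and $\chi_v$ as the parities of its three nonempty prefixes. Every $\alpha_u[i]$ thus becomes a constant or a literal.

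Each axiom becomes either a tautology or a clause implied by a single vertex constraint, and such a clause contains a Tseitin axiom. Resolution is closed under these substitutions. Hence $\mathrm{Res}(\mathrm{Fwd}_3(C))\ge2^{\Omega(N)}$. ∎
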